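# The far tail of uniformly stable algorithms: an exact rate and an unavoidable logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman and Vondrák (2019) proved that a $\gamma$-uniformly stable algorithm on $n$ samples has estimation error $O(\gamma\log n\log(n/\delta)+\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$. Later work reduced the first term to $\gamma\log(1/\delta)$ and showed this to be tight up to a constant. We show that the constant depends on how $\delta$ compares with $n$, so that a logarithm of $n$ returns in any bound with the optimal dependence on $\delta$.

Take $\gamma=1/\sqrt n$ for concreteness. We construct algorithms whose error reaches $(\frac12-o(1))\gamma\ln(1/\delta)$ when $\delta=n^{-o(1)}$ tends to zero, and $(\frac14-o(1))\gamma\ln(1/\delta)$ when $\delta$ is superpolynomially small. In the latter range, as long as the error tends to zero, no symmetric algorithm approaches the coefficient $\frac12$. The coefficient $\frac14$ is exactly optimal under a weak complexity condition, which holds whenever the output can be described by $o(n)$ bits. Under this condition we determine the exponent of the far tail for every $\gamma$. The upper bounds are proved by list decoding.

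## 1 Introduction

Let $M\colon Z^n\times Z\to[0,1]$ be an algorithm that maps a dataset $s\in Z^n$ to a function $M(s)=M(s,\cdot)$, typically the loss of the model trained on $s$. It is *$\gamma$-uniformly stable* if $\|M(s)-M(s')\|_\infty\le\gamma$ whenever $s$ and $s'$ differ in one element. It is *symmetric* if it ignores the order of the elements. For $s\sim P^n$ define
$$G(s)=\mathbb E_{z\sim P}[M(s,z)]-\frac1n\sum_{i=1}^nM(s,s_i).$$
The *estimation error* is $\Delta=|G|$. We ask how slowly $\Pr[\Delta\ge t]$ can decay.

Constants matter in this question because they appear in the exponent. Halving the coefficient of $\gamma\ln(1/\delta)$ squares the failure probability at a given error. It also squares the number of stable algorithms that can be compared on one dataset.

### 1.1 Prior work

Bousquet and Elisseeff [BE02] introduced uniform stability and bounded $\Delta$ by $O((\gamma\sqrt n+1/\sqrt n)\sqrt{\log(1/\delta)})$ with probability $1-\delta$. After an intermediate improvement [FV18], Feldman and Vondrák [FV19] obtained
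$$\Delta=O\Big(\gamma\log n\log(n/\delta)+\sqrt{\log(1/\delta)/n}\Big).$$
Their proof passes through $\log n$ dataset sizes and pays for each of them. Bousquet, Klochkov and Zhivotovskiy [BKZ20] reduced the first term to $\gamma\log n\log(1/\delta)$. Nguyen-Cung and Nguyen [NN26a] removed the remaining $\log n$. They proved $\|\Delta\|_p\le33p\gamma+\sqrt{2p/n}$ for $p\ge2$, and hence
$$\Delta=O\Big(\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n}\Big).\tag{1}$$

Liu and Lu [LL20] gave a matching lower bound for constant $\delta$. Dewasurendra [Dew26] and Nguyen-Cung and Nguyen [NN26b] showed that (1) is tight for small $\delta$ as well. These results determine $\ln\Pr[\Delta\ge t]$ up to a constant factor. They also suggest that the $\log n$ scales of [FV19] have no effect on the true tail.

### 1.2 Our contribution

We show that the scales do affect the tail. The relevant exponents are
$$I_\kappa(t)=\max_{0\le\lambda\le\kappa/\gamma}\Big(\lambda t-\frac{\lambda^2}{8n}\Big)=
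\begin{cases}2nt^2,& t\le \dfrac{\kappa}{4\gamma n},\\[2mm] \dfrac{\kappa t}{\gamma}-\dfrac{\kappa^2}{8\gamma^2n},&\text{otherwise.}\end{cases}$$
When the stability term dominates, the exponent $I_\kappa$ corresponds to an error of $\gamma\ln(1/\delta)/\kappa$. The *outputs* of $M$ are the distinct functions $M(s)$. We start with two lower bounds.

**Theorem 1.1 (one scale).** For every $\varepsilon\in(0,1)$ there are $a,C>0$ such that the following holds for all $n\ge C$, $\gamma\in(0,1]$ and $t\in(0,a]$. There are a distribution $P$ and a symmetric $\gamma$-uniformly stable algorithm with at most $n^Ce^{Ct^2n}$ outputs for which
$$\Pr[G\ge t]\ge n^{-C}e^{-(1+\varepsilon)I_4(t)}.$$

**Theorem 1.2 (many scales).** For all $\varepsilon,\alpha\in(0,1)$ there are $a,C>0$ such that the following holds for all $n\ge C$, $0<\gamma\le n^{-\alpha}$ and $n^{-a}\le\delta\le a$. There are a distribution $P$ and a symmetric $\gamma$-uniformly stable algorithm with at most $\exp(Cn^{1-\alpha/2})$ outputs for which
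$$\Pr\big[G\ge(\tfrac12-\varepsilon)\gamma\ln(1/\delta)\big]\ge\delta.$$

Our upper bound shows that Theorem 1.2 cannot be extended to superpolynomially small $\delta$, and that Theorem 1.1 gives the exact exponent there for a large class of algorithms. To describe this class, let
$$\mathcal D=\{(M(s)-M(s'))/\gamma:\ s,s'\text{ differ in one element}\},$$
$$\mathcal R(M,P)=\mathbb E_{s\sim P^n}\sup_{D\in\mathcal D}\Big|\mathbb E_P[D]-\frac1n\sum_iD(s_i)\Big|.$$
Always $\mathcal R\le2$, and we will only need $\mathcal R$ to be below a small constant. If $M$ has $H$ outputs, the sub-Gaussian maximal inequality gives $\mathcal R\le\sqrt{2\ln(2H^2)/n}$. Thus $e^{o(n)}$ outputs suffice, although uniform convergence alone then gives only an error of $o(1)$.

**Theorem 1.3.** For every $\varepsilon\in(0,1)$ there are $a,C>0$ such that the following holds. If $M$ is symmetric and $\gamma$-uniformly stable, $n\ge2$, $t\in(0,a]$ and $\mathcal R(M,P)\le a$, then
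$$\Pr[\Delta\ge t]\le n^Ce^{-(1-\varepsilon)I_4(t)}.$$
Without the assumption on $\mathcal R$, the same bound holds with $I_{\kappa_0}$ in place of $I_4$, where $\kappa_0>2$ is an absolute constant.

For symmetric algorithms with $e^{o(n)}$ outputs, the worst-case tail is therefore
$$e^{-(1+o(1))I_4(t)}\qquad\text{whenever } t\to0\text{ and } I_4(t)/\ln n\to\infty.$$
Up to $t=1/(\gamma n)$ this is Hoeffding's exponent for a function that does not depend on the data.

If $\gamma\ge1/\sqrt n$, then $I_\kappa(t)=\kappa t/\gamma-O(1)$. The three theorems thus give the following picture.

**Corollary 1.4.** Fix $\alpha\in(0,\frac12]$ and let $\gamma=n^{-\alpha}$. Suppose that $\delta\to0$ and $\gamma\ln(1/\delta)\to0$ as $n\to\infty$. Consider the $(1-\delta)$-quantile of $\Delta$ for symmetric $\gamma$-uniformly stable algorithms, divided by $\gamma\ln(1/\delta)$. Up to $o(1)$, its worst-case value is as follows.

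| | $\ln(1/\delta)\ll\ln n$ | $\ln(1/\delta)\gg\ln n$ |
|---|---|---|
| $e^{o(n)}$ outputs | at least $1/2$ | exactly $1/4$ |
| no restriction | at least $1/2$ | between $1/4$ and $1/\kappa_0<1/2$ |

In terms of $\delta$, the first part of Theorem 1.3 gives
$$\Delta\le(1+\varepsilon)\Big(\frac{\gamma L}{4}+\sqrt{\frac{L}{2n}}\Big),\qquad L=\ln(1/\delta)+O_\varepsilon(\log n),$$
with probability $1-\delta$, provided that the right side is below a small constant. The $\log n$ cannot be removed. Suppose that $\gamma$ is as in Corollary 1.4 and that a bound
$$A\gamma\ln(1/\delta)+\gamma h(n)+O\big(\sqrt{\ln(1/\delta)/n}\big)$$
holds with a constant $A<\frac12$. Applying Theorem 1.2 at $\delta=n^{-a}$ shows that $h(n)=\Omega(\log n)$.

We do not determine whether $\kappa_0$ can be taken to be $4$. The value that our proof gives is only slightly above $2$. Our upper bounds also do not cover algorithms that depend on the order of the data.

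**Proof approach.** The algorithm of Theorem 1.1 overfits to the most biased of many random features, in proportion to its lead over the runner-up. The algorithm of Theorem 1.2 runs $\Theta(\log(1/\delta))$ such contests at widely separated scales. This lets each of them use nearly the whole stability budget. There is room for about $\log n$ scales.

For Theorem 1.3 we interpret an exponential moment of the error as the expected length of a list of datasets. A Plotkin-type argument shows that this list branches only boundedly at each scale. The $\log n$ scales then give the factor $n^C$. Section 3.1 has a more detailed overview.

### 1.3 Applications

**Comparing many algorithms.** One motivation for tail bounds in [FV19] is the reuse of a dataset during hyperparameter tuning. The largest error among $m$ stable algorithms can reach $\frac12\gamma\ln m$ when $m$ is subpolynomial. For superpolynomial $m$, the worst case in our class is $\frac14\gamma\ln m$ (Corollary 4.1).

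**Convex optimization.** Strongly convex empirical risk minimization (ERM) and gradient descent on smooth convex losses attain Hoeffding's exponent for small $t\le1/(2\gamma n)$, in any dimension. The exponent $I_4$ applies up to dimension nearly linear in $n$ (Corollary 4.2).

### 1.4 Other related work

Overfitting to one of exponentially many random features goes back at least to [SSSS10]. Dewasurendra [Dew26] obtains an error of order $\gamma\log(1/\delta)$ from a ramp applied to a unique extreme feature. Theorem 1.1 tunes this mechanism to attain the exact exponent. The separation of scales in Theorem 1.2 is similar in spirit to Bourgain's transference argument [Bou83].

The interpretation of a product of data-dependent probabilities as an expected number of fixed points appears in [NN26a], where that number is bounded by a second moment calculation. Our count follows the Plotkin and Elias–Bassalygo bounds for codes [Plo60, Bas65]. We also use the forward–backward martingale decomposition of Lyons and Zheng [LZ88], in the discrete form of [NPSS06].

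## 2 Preliminaries

We assume that all functions and suprema under discussion are measurable. A function on a product space has *sensitivity* $c$ if changing one coordinate changes its value by at most $c$. By McDiarmid's inequality, such a function of $n$ independent variables exceeds its mean by $u$ with probability at most $e^{-2u^2/(nc^2)}$.

We write $\mathrm{clamp}_{[u,v]}$ for the projection onto $[u,v]$. A $c$-Lipschitz function $f$ from a subset of a finite metric space into $[u,v]$ has the $c$-Lipschitz *McShane extension*
$$x\mapsto\mathrm{clamp}_{[u,v]}\min_y\big(f(y)+c\,d(x,y)\big).$$

Let $X\sim\mathrm{Bin}(n,\frac12)$, and define $J$ by $J(0)=0$ and $J'(y)=\ln\frac{1+2y}{1-2y}$. We use the standard estimates
$$\Pr[X=k]\ge\frac{e^{-nJ(k/n-1/2)}}{n+1},\qquad \Pr[X\ge n/2+ny]\le e^{-nJ(y)}\quad(0\le y<\tfrac12).\tag{2}$$

The next lemma is the averaging step of Plotkin's bound.

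**Lemma 2.1.** If $Y,Y'$ are i.i.d. and take values in an interval of length $\ell$, then $\mathbb E|Y-Y'|\le\ell/2$.

*Proof.* We have $\mathbb E|Y-Y'|=\int2\Pr[Y\le y]\Pr[Y>y]\,dy$. The integrand is at most $\frac12$ and vanishes outside the interval. ∎

**Lemma 2.2 ([LZ88, NPSS06]).** Let $X_0,\dots,X_T$ be a stationary reversible Markov chain on a finite set. Suppose that $\varphi$ changes by at most $c$ in each step. Then for $u>0$,
$$\Pr\big[|\varphi(X_T)-\varphi(X_0)|>c(u+1)\big]\le4e^{-u^2/(4T)}.$$

*Proof.* Take $c=1$. At an additive cost of $1$ we may assume that $T$ is even. Let $\psi(x)=\mathbb E[\varphi(X_1)\mid X_0=x]$. Then
$$\varphi(X_T)-\varphi(X_0)=\sum_{k\text{ odd}}\big(\varphi(X_{k+1})-\psi(X_k)\big)-\sum_{k\text{ odd}}\big(\varphi(X_{k-1})-\psi(X_k)\big).$$
The first sum is a martingale. By reversibility, the second is a martingale in reversed time. Each has $T/2$ increments with conditional ranges of length at most $2$. Apply the Azuma–Hoeffding inequality to both at level $u/2$. ∎

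## 3 Proofs of the Main Results

### 3.1 Overview of our approach

Suppose that there are so many independent binary features that the largest count is typically about $n/2+n/(4w)$. The probability that the leader exceeds this level by a further $w$ is smaller by a factor of about $e$. Giving the $\pm1$ version of the leading feature a weight of $\gamma w$ creates an error of $\gamma/2$. This is the source of the coefficient $\frac12$.

A single contest cannot keep up this rate. One replacement can lower the leader and raise the runner-up at the same time, so the weight must be halved. This gives $\frac14$. To recover $\frac12$ we use many contests. Each is rarely won, so it almost never has two contenders.

For the upper bound, we draw the dataset as a subset of a larger sample. We tilt the probability of including each point according to its loss, and count the subsets that are consistent with their own tilts. A tilt of strength $\lambda$ gives inclusion thresholds of sensitivity $c=\lambda\gamma/2$. Suppose that many consistent subsets have threshold vectors at mutual $\ell_\infty$ distance about $d$. By Lemma 2.1, suitably smoothed versions of these subsets are at average Hamming distance at most about $d/2$. This forces $c\ge2$, that is, $\lambda\ge4/\gamma$. The main difficulty is to smooth the subsets without moving their thresholds, and we use a reversible Markov chain for this.

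### 3.2 One scale

*Proof of Theorem 1.1.* Put $k=\lceil n/2+nt\rceil$. Choose $a$ so that $J'(y)\le4(1+\varepsilon)y$ on $[0,2a]$, and assume $n\ge1/a$. By (2),
$$\Pr[X=k]\ge n^{-O(1)}e^{-nJ(t)}.$$

If $t\le1/(\gamma n)$, let $z$ be a uniform bit and let $M(s,z)=1-z$. Then $G=X/n-\frac12$, and the claim follows from $nJ(t)\le(1+\varepsilon)2nt^2$.

Otherwise put $w=\lceil1/\gamma\rceil$, $y_0=t-1/(\gamma n)>0$ and $p=\Pr[X>k-w]$. Since $k-w+1\ge n/2+ny_0$, we have $p\le\min\{\frac12,e^{-nJ(y_0)}\}$. Let $H=\lfloor1/(2p)\rfloor+1\ge2$, and let $P$ be uniform on $\{0,1\}^H$.

Let $X_j$ count the ones in coordinate $j$ of the dataset. Let $j^*$ maximize $X_j$, and let $g$ be the difference between the two largest counts. Define
$$M(s,z)=\tfrac12-\min\{1,g/w\}\,\big(z_{j^*}-\tfrac12\big).$$
A replacement that keeps the leader changes $g$ by at most $2$. If it changes the leader, the old and new leads satisfy $g+g'\le2$. In both cases $M$ changes by at most $1/w\le\gamma$. There are at most $H(n+1)$ outputs. Since $p\ge\Pr[X=k]$, this is at most $n^Ce^{Ct^2n}$.

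If one count equals $k$ and all the others are at most $k-w$, then $G=k/n-\frac12\ge t$. This event has probability
$$H\Pr[X=k](1-p)^{H-1}\ge\frac{\Pr[X=k]}{4p}\ge n^{-O(1)}e^{-n(J(t)-J(y_0))}.$$
Finally, $n(J(t)-J(y_0))\le(1+\varepsilon)2n(t^2-y_0^2)=(1+\varepsilon)I_4(t)$. ∎

### 3.3 Many scales

Write $T(u)=\Pr[X\ge u]$ for $X\sim\mathrm{Bin}(n,\frac12)$.

**Lemma 3.1.** Let $k=\lceil n/2+n/(4w)\rceil$. As $w\to\infty$, uniformly over $n\ge w^3$ and integers $|v|\le w$,
$$T(k+v)=(1+o(1))e^{-v/w}\,T(k).$$

*Proof.* The ratio $\Pr[X=u+1]/\Pr[X=u]=(n-u)/(u+1)$ decreases in $u$. It equals $e^{-(1+o(1))/w}$ uniformly for $|u-k|\le w^{3/2}$. Comparison with geometric series gives $T(u)=(1+o(1))w\Pr[X=u]$ for $|u-k|\le w$. Multiplying $|v|$ consecutive ratios finishes the proof. ∎

*Proof of Theorem 1.2.* Choose integers $A\ge3$ and $1/\mu$ such that
$$\frac{A-1}{A+1}\ge1-\frac\varepsilon2,\qquad1-3\mu\ge e^{-\varepsilon/2}.$$
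Set $r=\lfloor(1-\varepsilon)\ln(1/\delta)\rfloor$ and $L=r/\mu$. For $l=1,\dots,L$ let
$$w_l=A^l\lceil n^{\alpha/4}\rceil,\qquad k_l=\Big\lceil\frac n2+\frac n{4w_l}\Big\rceil,\qquad H_l=\Big\lfloor\frac\mu{T(k_l+1)}\Big\rfloor.$$
For small $a$ and large $n$ we have $w_L\le n^{\alpha/3}$. In particular, $T(k_l+1)\to0$ uniformly in $l$. A sample from $P$ consists of independent uniform bits $z_{l,j}$, for $l\le L$ and $j\le H_l$.

**The state of a scale.** For scale $l$, form a tree by joining $H_l$ paths of length $w_l$ at a common root. Let $X_{(1)}\ge X_{(2)}$ be the two largest counts among the features of this scale, and put
$$h_l=\mathrm{clamp}_{[0,w_l]}\min\{X_{(1)}-k_l,\ k_l-X_{(2)}\}.$$
If $h_l=0$, the state is the root. Otherwise it is the vertex at depth $h_l$ on the path of the unique leader $j_l$.

A replacement changes $h_l$ by at most one. If $h_l>0$ both before and after, the leader is unchanged, since a count cannot fall from above $k_l$ to below $k_l$ in one step. So the state moves by at most one edge. Give the product of the $L$ trees the maximum of the tree metrics. The vector of states is then a $1$-Lipschitz function of the dataset.

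**The algorithm.** Call a state vector a *corner* if each of its entries is a root or a leaf. Call the scales that are at leaves *active*. With $\gamma'=\gamma(A-1)/(A+1)$, define on corners
$$f_z=\frac12-\gamma'\sum_{l\text{ active}}w_l(2z_{l,j_l}-1).$$
This lies in $[0,1]$ for large $n$, because $\gamma\sum_lw_l\le2n^{-2\alpha/3}$.

Consider two distinct corners, with tree distances $d_l\in\{0,w_l,2w_l\}$. Let $l^*$ be the largest index with $d_l>0$. Their values differ by at most
$$\gamma'\sum_ld_l\le\gamma'\Big(d_{l^*}+2\sum_{l<l^*}w_l\Big)\le\gamma'\Big(1+\frac2{A-1}\Big)d_{l^*}\le\gamma\max_ld_l.$$
Let $M(s,z)$ be the McShane extension of $f_z$, evaluated at the state vector of $s$. This algorithm is symmetric and $\gamma$-uniformly stable. By (2), the logarithm of its number of outputs is at most
$$\sum_l\ln(H_lw_l+1)=\sum_lO(n/w_l^2+\log n)=O(n^{1-\alpha/2}).$$

**The error.** At a corner, each active scale contributes $\gamma'w_l(2X_{(1)}/n-1)\ge\gamma'/2$ to $G$.

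By a union bound, a scale is at its root with probability at least $1-\mu$. By Lemma 3.1, for large $n$ it is active with probability at least
$$H_lT(k_l+w_l)\big(1-H_lT(k_l-w_l+1)\big)\ge\mu(1-3\mu)/e.$$
The scales are independent, and $r$ is a mode of $\mathrm{Bin}(L,\mu)$. Hence the probability of a corner with exactly $r$ active scales is at least
$$\binom Lr\mu^r(1-\mu)^{L-r}\Big(\frac{1-3\mu}e\Big)^r\ge\frac{e^{-(1+\varepsilon/2)r}}{L+1}.$$
For small enough $a$, this is at least $\delta$, and also $\gamma'r/2\ge(\frac12-\varepsilon)\gamma\ln(1/\delta)$. ∎

### 3.4 Counting fixed points

Fix an integer $K\ge2$ and put $N=Kn$. Let $\pi$ be the law of $N$ independent bits with mean $1/K$. Let $S=\{x\in\{0,1\}^N:|x|=n\}$, where $|x|$ is the number of ones.

Suppose that we are given thresholds
$$\varphi_1,\dots,\varphi_N\colon\{0,1\}^N\to[(1-\theta/2)n,\ (1+\theta/2)n].$$
Draw $V_1,\dots,V_N$ independently and uniformly from $[0,N]$. Call $x$ a *fixed point* if $x_i=\mathbf 1[V_i<\varphi_i(x)]$ for all $i$. This happens with probability
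$$F(x)=\prod_{i:x_i=1}\frac{\varphi_i(x)}N\prod_{i:x_i=0}\Big(1-\frac{\varphi_i(x)}N\Big).$$
Set $\nu=e^{-8}$ and $\zeta=\nu^2/52$.

**Lemma 3.2.** For every $\varepsilon\in(0,1)$ and $K\ge2$ there are $a_0,C>0$ with the following property. Let $n\ge2$ and $\theta\le a_0$, and let every $\varphi_i$ have sensitivity $c$. Let $Q=\rho\pi$ be a probability distribution such that $\ln\rho$ has sensitivity $b$. Assume that either

1. $c\le2-\varepsilon$ and $b\le a_0$, or
2. $c\le1+\zeta$ and $b\le8$.

Then there is a set $A\subseteq S$ with $Q(S\setminus A)\le1/(4N)$ and $\sum_{x\in A}F(x)\le N^C$.

*Proof.* Choose $\eta>0$ small in terms of $\varepsilon$ and $\zeta$. Put $\bar r=\max\{1,\ln(1/\eta)\}$, $a_0=\eta^2/\bar r$ and $W_0=\lceil C_1\ln N\rceil$, where $C_1$ is large in terms of $\eta$. We may assume that $n$ is large, since $\sum_xF(x)\le2^N$.

**Step 1: marks and a reversible chain.** For a fixed point $x$, define the *offsets* $u_i=V_i-\varphi_i(x)$ and the *marks*
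$$\tau_i=\begin{cases}u_i\,n/\varphi_i(x),&x_i=1,\\ u_i\,(N-n)/(N-\varphi_i(x)),&x_i=0.\end{cases}$$
They satisfy
$$|u_i-\tau_i|\le\theta|\tau_i|/2.\tag{3}$$
Given that $x$ is a fixed point, the marks are independent. Each is uniform on $(-n,0)$ if $x_i=1$, and uniform on $(0,N-n)$ if $x_i=0$.

Let $\widehat Q$ be the law of $(x,\tau)$ when $x\sim Q$ and $\tau$ has this conditional law. The signs of $\tau$ determine $x$. Under $\widehat Q$, the vector $\tau$ has density $\rho(x)$ with respect to the uniform law on $(-n,N-n)^N$.

For $W\le n$ define the *layer* $L_W=\{i:|\tau_i|<W\}$. The *$W$-chain* runs for one unit of time. Each $i\in L_W$ has a Poisson clock of rate
$$r_i=\begin{cases}-\frac12\ln\big(\eta+(1-\eta)|\tau_i|/W\big)&\text{in case 1},\\ \nu/26&\text{in case 2}.\end{cases}$$
These rates are at most $\bar r$. When clock $i$ rings, we propose to flip $x_i$ and negate $\tau_i$. We accept the proposed state $x'$ with probability $\min\{1,\rho(x')/\rho(x)\}\ge e^{-b}$. Let $X^W$ be the final value of $x$.

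Condition on all the $|\tau_i|$ and on the signs outside $L_W$. Under $\widehat Q$, the remaining signs then have law proportional to $\rho$. The chain is reversible for this law.

**Step 2: most pairs are good.** Call $(x,\tau)$ *good* if $x\in S$ and the following two conditions hold.

- **(G1)** $|L_W|\le(2+\eta)W$ for all real $W\in[W_0,n]$.
- **(G2)** For all $i$ and all integers $W\in[W_0,n]$, the $W$-chain started at $(x,\tau)$ satisfies $\mathbb E|\varphi_i(X^W)-\varphi_i(x)|\le\eta^2W$.

Given $x\in S$, the size $|L_W|$ is a sum of independent indicators with mean $2W$. Apply Chernoff's bound at integer $W$, with $\eta/2$ in place of $\eta$, and take a union bound. This shows that (G1) fails with probability at most $N^{-6}$.

For (G2), fix $i$ and $W$, and condition as in Step 1. Suppose that $|L_W|\le3W$. The number of rings is Poisson with mean at most $3\bar rW$, and it is independent of the initial signs. It exceeds $24\bar rW$ with probability at most $e^{-W}$. Given this number, the successive states form a stationary reversible chain. Lemma 2.2 therefore gives
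$$\Pr\big[|L_W|\le3W,\ |\varphi_i(X^W)-\varphi_i(x)|>\eta^2W/2\big]\le5e^{-\Omega_\eta(W)}\le N^{-9}.$$
By Markov's inequality, the conditional probability of this event given $(x,\tau)$ is at most $1/N$, except on a set of $\widehat Q$-measure $N^{-8}$. Outside that set, and when $|L_W|\le3W$, the expectation in (G2) is at most $\eta^2W/2+1\le\eta^2W$.

A union bound over $i$ and $W$ gives
$$\widehat Q[x\in S\text{ and }(x,\tau)\text{ is not good}]\le2N^{-6}.$$
Let $A$ consist of those $x\in S$ for which $(x,\tau)$ is good with conditional probability at least $\frac12$. Then $Q(S\setminus A)\le4N^{-6}\le1/(4N)$, and
$$\sum_{x\in A}F(x)\le2\,\mathbb E_V[\text{number of good fixed points}].\tag{4}$$
We bound this number for each fixed $V$.

**Step 3: there is no large equilateral set.** Put $D(x,y)=\max_i|\varphi_i(x)-\varphi_i(y)|\le\theta n$ and $m=\lceil1/\eta\rceil$. Suppose, for a contradiction, that good fixed points $x^1,\dots,x^m$ have $D$-diameter $d\ge W_0$, and that all their pairwise distances are at least $(1-\eta)d$.

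Let $j,k$ be independent and uniform in $[m]$. Then
$$\mathbb E_{j,k}D(x^j,x^k)\ge(1-\eta)^2d.\tag{5}$$
All these fixed points share the same $V$. So for each $i$, the offsets $u_i^1,\dots,u_i^m$ lie in an interval of length $d$. The implied constants in this step are absolute.

*Case 1.* Take $W=\lceil d/\eta\rceil$, so that $2W\le n$. Let $Y^j$ be the result of running the $W$-chain from $x^j$ but accepting every proposal. Its Hamming distance from the result of the actual chain is at most the number of rejections. The mean of this number is at most $3b\bar rW\le3\eta^2W$. With (G2), we get
$$|\varphi_i(x^j)-\mathbb E\varphi_i(Y^j)|=O(\eta d)\quad\text{for all }i.$$
The coordinates of $Y^j$ are independent. A sign flipped at rate $r$ for unit time has its mean multiplied by $e^{-2r}$. So the final sign of mark $i$ has mean $\chi(\tau_i^j)$, where
$$\chi(v)=\eta\,\mathrm{sign}(v)+(1-\eta)\,\mathrm{clamp}_{[-1,1]}(v/W).$$
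Coupling $Y^j$ and $Y^k$ optimally in each coordinate gives
$$D(x^j,x^k)\le\frac c2\sum_i|\chi(\tau_i^j)-\chi(\tau_i^k)|+O(\eta d).\tag{6}$$

We estimate the sum in three parts.

- By (3), replacing $\tau_i^j$ with $u_i^j$ changes $\chi$ by at most $\theta$, and changes it only when $|\tau_i^j|<2W$. By (G1), the total change is $O(\theta W)=O(\eta d)$.
- The signs of $u_i^j$ and $u_i^k$ can differ only when $|\tau_i^j|<2d$. So the sign terms contribute $O(\eta d)$.
- For each $i$, the values $\mathrm{clamp}_{[-1,1]}(u_i^j/W)$ lie in an interval of length $d/W$. By Lemma 2.1, their mean absolute difference is at most $d/(2W)$. They are all equal unless $|u_i^1|<W+d$. By (3) and (G1), this holds for at most $(2+O(\eta))W$ indices.

Averaging (6) now gives $\mathbb E_{j,k}D(x^j,x^k)\le(c/2+O(\eta))d$. Since $c\le2-\varepsilon$, this contradicts (5) for small $\eta$.

*Case 2.* Take $W=\lceil(1+\eta)d\rceil$ and $r=\nu/26$. Every proposal is accepted with probability at least $\nu$. We can therefore split each clock into two. A *forced* clock has rate $\nu r$ and always flips its bit. An *optional* clock has rate $(1-\nu)r$ and supplies the remaining acceptance probability.

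Couple the chains started at $x^j$ and $x^k$ as follows. At indices that lie in both layers and satisfy $x_i^j=x_i^k$, they share the forced clock. All other randomness is independent. Let $p_i^{jk}$ be the probability that their final bits at $i$ differ. By (G2),
$$D(x^j,x^k)\le2\eta^2W+c\sum_ip_i^{jk}.\tag{7}$$

Call $i$ *disputed* if $x_i^1,\dots,x_i^m$ are not all equal. In that case $|u_i^j|\le d$ for every $j$, so $i$ lies in every layer. Put $\sigma_j=2x_i^j-1$. Let $e_j\le r$ be the probability that chain $j$ makes an optional flip at $i$. This probability does not depend on $k$.

If $\sigma_j=\sigma_k$, then $p_i^{jk}\le e_j+e_k$. If $\sigma_j\ne\sigma_k$, the final bits agree whenever the two chains have exactly one ring at $i$ in total and that ring causes a flip. There are four kinds of flip: forced or optional, in either chain. Two or more rings occur with probability at most $2r^2$. Hence
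$$1-p_i^{jk}\ge2(1-e^{-\nu r})+e_j+e_k-8r^2\ge2\nu r+e_j+e_k-9r^2.$$
In both situations,
$$p_i^{jk}\le(1-2\nu r)\frac{1-\sigma_j\sigma_k}2+\sigma_j\sigma_k(e_j+e_k)+9r^2.$$
Writing $y=\mathbb E_j\sigma_j$, we obtain
$$\mathbb E_{j,k}\,p_i^{jk}\le\frac12-\nu r-\frac{y^2}4+2r|y|+9r^2\le\frac12-\nu r+13r^2=\frac12-\zeta.$$

Let $f_i$ be the fraction of the $m$ layers that contain $i$. If $i$ is not disputed, a disagreement requires a ring, so $\mathbb E_{j,k}\,p_i^{jk}\le2rf_i$. Thus $\mathbb E_{j,k}\,p_i^{jk}\le(\frac12-\zeta)f_i$ for every $i$. By (G1), $\sum_if_i\le(2+\eta)W$. Averaging (7) gives
$$\mathbb E_{j,k}D(x^j,x^k)\le\big((1+\zeta)(1-2\zeta)+O(\eta)\big)d.$$
This again contradicts (5) for small $\eta$.

**Step 4: recursion over scales.** Consider a set of good fixed points of diameter at most $R$, where $R>4W_0$. Take a maximal subset whose pairwise distances exceed $R/4$. Partition $(R/4,R]$ into $O(1/\eta)$ intervals, each with ratio of endpoints at least $1-\eta$. Color each pair by the interval that contains its distance.

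By Step 3 there is no monochromatic clique of size $m$. By Ramsey's theorem, the subset has at most $C_2=C_2(\eta)$ elements. By maximality, the original set is covered by $C_2$ sets of diameter at most $R/2$.

After at most $\lceil\log_2n\rceil$ rounds, all good fixed points are covered by $N^{O_\eta(1)}$ sets of diameter at most $4W_0$. Fix a member of one such set. By (3), the other members can differ from it only within its layer $L_{8W_0}$. By (G1), the set has at most $2^{24W_0}=N^{O_\eta(1)}$ elements. Together with (4), this proves the lemma. ∎

### 3.5 The bound on estimation error

*Proof of Theorem 1.3.* It suffices to bound $\Pr[G\ge t]$, since we can also apply the bound to $1-M$. Let $\kappa=4$ for the first claim, and $\kappa=\kappa_0=2(1+\zeta)$ for the second. Put
$$K=\lceil2/\varepsilon\rceil,\qquad\lambda=(1-\varepsilon)\min\{4nt,\kappa/\gamma\},\qquad\theta=\lambda/n\le4a.$$
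Choose $a\le\min\{\varepsilon/8,\,a_0/32\}$, where $a_0$ comes from Lemma 3.2.

**Reduction to the cube.** Draw $z_1,\dots,z_N$ independently from $P$. For $x\in S$, let $s_x$ be the dataset $(z_i)_{i:x_i=1}$, and define
$$\Lambda_x(f)=\frac1{N-n}\sum_{i:x_i=0}f(z_i)-\frac1n\sum_{i:x_i=1}f(z_i),\qquad\Gamma(x)=\Lambda_x(M(s_x)).$$
For the first claim, call $x$ *regular* if $|\Lambda_x(D)|\le6a$ for all $D\in\mathcal D$. For the second claim, every $x$ is regular. Let
$$B=\{x\in S:\ x\text{ is regular and }\Gamma(x)\ge t-1/n\}.$$

For a fixed $x$, the points consist of $s_x\sim P^n$ and $K-1$ further independent samples of size $n$. Applying McDiarmid's inequality to each of these $K$ samples shows that $x$ is irregular with probability at most $Ke^{-2a^2n}$.

A $[0,1]$-valued random variable is at least its mean minus $1/n$ with probability at least $1/n$. Given $s_x$, we apply this to the first average in $\Gamma(x)$. Since $\pi(S)\ge1/(N+1)$, averaging over $x\in S$ gives
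$$\frac1n\Pr[G\ge t]\le(N+1)\,\mathbb E_z[\pi(B)]+Ke^{-2a^2n}.\tag{8}$$
We now fix $z_1,\dots,z_N$ such that $B$ is nonempty.

**The thresholds.** For $x\in S$ let
$$\varphi_i(x)=n+\lambda\big(\tfrac12-M(s_x,z_i)\big).$$
Two points of $S$ at Hamming distance $d$ give datasets that differ, up to order, by $d/2$ replacements. Since $M$ is symmetric, $\varphi_i$ is $c$-Lipschitz on $S$ with $c=\lambda\gamma/2$. Take its McShane extension to the cube, with values in $[n-\lambda/2,\,n+\lambda/2]$.

For $x\in S$ we have $F(x)/\pi(x)=\prod_i(1+v_i)$. Here $v_i=(\varphi_i(x)-n)/n$ if $x_i=1$, and $v_i=(n-\varphi_i(x))/(N-n)$ otherwise. These numbers satisfy
$$|v_i|\le\frac\theta2,\qquad\sum_iv_i=\lambda\Gamma(x),\qquad\sum_iv_i^2\le\frac{\lambda^2}{4n}\cdot\frac K{K-1}.$$
We have $\ln(1+v)\ge v-(1+\theta)v^2/2$ for $|v|\le\theta/2$, and $(1+\theta)K/(K-1)\le1/(1-\varepsilon)$. Therefore
$$F(x)\ge\pi(x)\exp\Big(\lambda\Gamma(x)-\frac{\lambda^2}{8(1-\varepsilon)n}\Big).\tag{9}$$

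**The distribution $Q$.** Let $x\in S$ and $y\in B$ be at Hamming distance $d$. Write
$$\Gamma(x)-\Gamma(y)=\Lambda_y\big(M(s_x)-M(s_y)\big)+(\Lambda_x-\Lambda_y)(M(s_x)).$$
The last term is at most $d/n$ in absolute value. The function $M(s_x)-M(s_y)$ is $\gamma$ times a sum of $d/2$ members of $\mathcal D$. So the first term is at most $3a\gamma d$ in absolute value for the first claim, and at most $\gamma d$ for the second. With $b_1=16a$ and $b_1=4$ respectively, we get
$$\lambda\Gamma(x)\ge\lambda t-1-b_1d(x,B)\qquad\text{for all }x\in S.\tag{10}$$

Define $Q=\rho\pi$ on the whole cube by
$$\rho(x)\propto\exp\big(-b_1d(x,B)-b_1\big||x|-n\big|\big).$$
The function $\ln\rho$ has sensitivity $2b_1$, and the normalizing constant is at least $\pi(B)$.

The uniform laws on $\{|x|=k\}$ and on $S$ can be coupled at Hamming distance $|k-n|$. Also $\pi(|x|=k)\le\pi(S)$. It follows that $Q(|x|=k)\le Q(S)$ for every $k$, so $Q(S)\ge1/(2N)$.

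**Conclusion.** Case 1 of Lemma 3.2 applies for the first claim, and case 2 for the second. Let $A$ be the resulting set. By (10) and then (9),
$$\frac1{4N}\le Q(A)\le\frac{e^{1-\lambda t}}{\pi(B)}\sum_{x\in A}\pi(x)e^{\lambda\Gamma(x)}\le\frac{eN^C}{\pi(B)}\exp\Big(-\lambda t+\frac{\lambda^2}{8(1-\varepsilon)n}\Big).$$
The last exponent equals $-(1-\varepsilon)I_\kappa(t)$. Hence $\pi(B)\le4eN^{C+1}e^{-(1-\varepsilon)I_\kappa(t)}$. Substitute this into (8), use $I_\kappa(t)\le2nt^2\le2a^2n$, and enlarge $C$. ∎

## 4 Applications

### 4.1 Comparing many stable algorithms

**Corollary 4.1.** Fix $\alpha\in(0,\frac12]$ and let $\gamma=n^{-\alpha}$. Let $m\to\infty$ with $\gamma\ln m\to0$. Run $m$ symmetric $\gamma$-uniformly stable algorithms on the same dataset, with a common bound of $e^{o(n)}$ on their numbers of outputs. Let $\Delta^*$ be the largest of their estimation errors.

1. If $\ln m/\ln n\to\infty$, then $\Delta^*\le(\frac14+o(1))\gamma\ln m$ with probability $1-o(1)$. For some such algorithms, $\Delta^*\ge(\frac14-o(1))\gamma\ln m$ with probability $1-o(1)$.
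2. If $\ln m/\ln n\to0$, then for some such algorithms $\Delta^*\ge(\frac12-o(1))\gamma\ln m$ with probability $1-o(1)$.

*Proof.* For the upper bound, apply Theorem 1.3 with failure probability $1/(m\ln m)$ and take a union bound.

For the lower bounds, take the example of Theorem 1.1 or Theorem 1.2 with tail probability at least $(\ln m)/m$. Use the domain $Z^m$ with the distribution $P^m$, and let the $j$th algorithm act on the $j$th component. The $m$ errors are independent. So at least one of them reaches the stated level with probability at least $1-1/m$. ∎

### 4.2 Stochastic convex optimization

Let $M(s,z)=\ell(w_s,z)$, where $w_s$ lies in a convex body inside the unit ball of $\mathbb R^d$. Assume that $\ell$ takes values in $[0,1]$ and is convex and $1$-Lipschitz in $w$.

If $\ell$ is $\sigma$-strongly convex, ERM is uniformly stable with $\gamma=4/(\sigma n)$ [SSSS10]. If $\ell$ is $\beta$-smooth, then $T$ steps of projected full gradient descent from a fixed starting point, with step size $\eta\le2/\beta$, are uniformly stable with $\gamma=2\eta T/n$ [HRS16, FV19]. Both algorithms are symmetric.

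**Corollary 4.2.** For every $\varepsilon\in(0,1)$ there are $a,C>0$ such that, for $n\ge2$ and $\gamma\le1$, both algorithms satisfy
$$\Pr[\Delta\ge t]\le n^Ce^{-2(1-\varepsilon)nt^2}\qquad\text{for }0<t\le\min\{a,\,1/(2\gamma n)\}.$$
If also $d\ln(n/\gamma)\le an$, then $\Pr[\Delta\ge t]\le n^Ce^{-(1-\varepsilon)I_4(t)}$ for all $t\in(0,a]$.

*Proof.* In the first range $I_{\kappa_0}(t)=2nt^2$, so the unrestricted part of Theorem 1.3 applies.

For the second claim, take a $(\gamma/\sqrt n)$-net of the body of size at most $(3\sqrt n/\gamma)^d$. Pairs of net points approximate every member of $\mathcal D$ to within $2/\sqrt n$ in the supremum norm. The sub-Gaussian maximal inequality then gives $\mathcal R=O(\sqrt{d\ln(n/\gamma)/n})$. For small enough $a$, the first part of Theorem 1.3 applies. ∎

We do not claim that $I_4$ is optimal for these two particular algorithms.
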